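\documentclass[a4paper,10pt]{article}

\usepackage{amssymb,amsmath,amsthm}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\renewcommand{\theassumption}{A.\arabic{assumption}}

\newcommand{\norm}[1]{\|#1\|}
\newcommand{\R}{\mathbf{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cN}{\mathcal{N}}

\title{Sharp complexity of proximal methods for the sum of a convex function and a composite function}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Tran Dinh and Diehl \cite{TD} proved that the steps of their proximal scheme for composite minimization are square summable. Hence $O(\eps^{-2})$ steps are longer than $\eps$. This paper determines how far the exponent $2$ can be lowered for bounded sequences in $\R^n$, without changing the algorithm. If the convex data are semialgebraic and the inner mapping is smooth of order $s$, the exact exponent is $\min\{2,\,1+\frac{n-1}{s-1}\}$. For infinitely differentiable mappings this gives the bound $\eps^{-1-o(1)}$, with no Kurdyka--\L{}ojasiewicz inequality. Under the original assumptions alone, the exact order is $\eps^{-1}$ for $n=1$, $\eps^{-2}/\log^2(1/\eps)$ for $n=2$, and $\eps^{-2}$ for $n\geq3$. In the upper bounds, $n$ can be replaced by the corank of the limit points. A single limit point of corank one forces the whole sequence to converge.

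\vskip 0.1cm
\noindent\textbf{Keywords: }{Prox-linear method $\cdot$ composite function $\cdot$ worst case complexity $\cdot$ quantitative Sard theorem $\cdot$ lower bound.}
\end{abstract}

\section{Introduction}\label{sec:intro}
The subject of this paper is the optimization problem
\begin{equation}\label{eq:P}
\min\left\{f(x):=g(x)+\phi(F(x))~|~x\in\Omega\right\},\tag{P}
\end{equation}
in which $\Omega\subseteq\R^n$ is nonempty, closed and convex, $g:\R^n\to\R$ and $\phi:\R^m\to\R$ are convex, and $F:\R^n\to\R^m$ is differentiable.

Exact penalty functions, robust data fitting and finite minimax problems all have this form. In these examples $\phi$ is a norm, a Huber function or a maximum of linear forms, $g$ is a simple regularizer, and $\Omega$ is a box or a standard cone. The convex data are thus semialgebraic. The mapping $F$ comes from the application, and often only its smoothness is known.

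The proximal, or prox-linear, method \cite{Nesterov,LW,TD} moves from a point $x\in\Omega$ to the solution of the strongly convex subproblem
\begin{equation}\label{eq:sub}
\min\left\{g(y)+\phi\big(F(x)+F'(x)(y-x)\big)+\frac{\rho}{2}\norm{y-x}^2~|~y\in\Omega\right\}.
\end{equation}
For the resulting sequence $\{x^k\}$ we write
\[
r_k:=\norm{x^{k+1}-x^k},\qquad \cN(\eps):=\#\{k\geq0~|~r_k>\eps\}.
\]
The step length $r_k$ is proportional to the norm of the gradient mapping. So $\cN(\eps)$ bounds the number of iterations needed to reach an $O(\eps)$-critical point. The main theorem of Tran Dinh and Diehl \cite[Theorem 3.1]{TD} gives
\begin{equation}\label{eq:old}
\sum_{k\geq0}r_k^2\leq\frac{2}{L_0}\big(f(x^0)-f^*\big),\qquad\text{hence}\qquad\cN(\eps)=O(\eps^{-2}),
\end{equation}
where $f^*$ is the optimal value and $L_0$ is a lower bound on $\rho$. It also states that the limit points of a bounded sequence are critical, and that the sequence converges if they are finite in number.

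We now review what is known beyond this theorem. The order $\eps^{-2}$ was also obtained in \cite{CGT11,DP}. For each fixed instance, summability turns it into $o(\eps^{-2})$; see \cite{GST} for results of this type. Dimension-free bounds cannot have a better exponent \cite{CDHS}, and higher smoothness does not change this once constraints are present \cite{Barrier}. Steepest descent can need nearly $\eps^{-2}$ steps even for $n=1$, along an unbounded sequence \cite{CGT10}. Smaller exponents are attained by other algorithms, which use higher derivatives \cite{BGMST} or search a domain of fixed dimension \cite{Vavasis,BM,HZ,Fixed}. For the proximal method itself, stronger conclusions rest on an error bound \cite{DL} or on the Kurdyka--\L{}ojasiewicz (KL) inequality. The latter gives $\sum r_k<\infty$ when all the data, \emph{including $F$}, are definable in an o-minimal structure \cite{BP,Pauwels}. Smoothness does not imply the KL inequality, and bounded gradient trajectories of $C^\infty$ functions may fail to converge \cite{AMA}. For merely smooth $F$ we are not aware of an earlier exponent below $2$, even for the gradient method.

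The aim of this paper is to find the true order of $\cN(\eps)$ for bounded sequences. Let $s\geq2$ be the order of smoothness of $F$, so that $s=2$ is the setting of \cite{TD}. Theorems \ref{thm:main}, \ref{thm:corank} and \ref{thm:lower} give the following worst case orders.
\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{lll}
\hline
Data & Range & Order of $\cN(\eps)$\\
\hline
$g,\phi,\Omega$ semialgebraic & $s>n$ & $\Theta\big(\eps^{-1-(n-1)/(s-1)}\big)$\\
& $s=n$ & $\eps^{-2}$ up to a factor $\log^n(1/\eps)$\\
& $s<n$ & $\Theta(\eps^{-2})$\\
\hline
assumptions of \cite{TD} only & $n=1$ & $\Theta(\eps^{-1})$\\
& $n=2$ & $\Theta\big(\eps^{-2}/\log^2(1/\eps)\big)$\\
& $n\geq3$ & $\Theta(\eps^{-2})$\\
\hline
\end{tabular}
\end{center}
The first row is our main result. If $F\in C^\infty$, it shows in every dimension that $\sum r_k^q<\infty$ for all $q>1$, instead of $q=2$. The last row shows that some additional hypothesis is needed to improve \eqref{eq:old} when $n\geq3$. These orders describe the proximal method and not the best possible use of an oracle. The constants depend on $n$, and a logarithmic gap remains when $s=n\geq3$.

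The idea is that short steps can only pass through near-critical values of $f$, and that such values are scarce. We prove scarcity by polynomial approximation on small balls, which is Yomdin's method for the quantitative Sard theorem \cite{Yomdin}. We combine it with the curve selection argument of Kurdyka and D'Acunto \cite{Kurdyka,DK}. A small change of $F$ can move a point off a kink of $\phi$ and destroy near-criticality, so we treat the approximation error as an extra variable. The lower bound adapts Whitney's function that is not constant on an arc of critical points \cite{Whitney}. Our convergence result in corank one is a nonsmooth counterpart of a theorem of Hale and Raugel \cite{HR} on smooth gradient-like systems.

The next two assumptions, taken from \cite{TD}, hold throughout.
\begin{assumption}\label{as:phi}
The function $\phi$ is Lipschitz continuous on $\R^m$ with constant $L_\phi>0$.
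\end{assumption}
\begin{assumption}\label{as:F}
The Jacobian $F'$ is Lipschitz continuous on $\R^n$ with constant $L_F>0$.
\end{assumption}

The paper \cite{TD} has a second scheme, in which $g$ has a Lipschitz gradient, may be nonconvex, and is linearized too. That scheme is \eqref{eq:sub} with $g$, $\phi$, $F$ replaced by $0$, $(t,u)\mapsto t+\phi(u)$, $(g,F)$. All our results therefore cover it, with $g$ regarded as a component of $F$.

Norms are Euclidean unless marked otherwise. We put $L:=L_\phi L_F$ and $h:=g+\delta_\Omega$, where $\delta_\Omega$ is the indicator function of $\Omega$. We write $\partial f(x):=\partial h(x)+F'(x)^T\partial\phi(F(x))$, and $x$ is \emph{critical} if $0\in\partial f(x)$.

Section \ref{sec:mapping} collects the properties of the subproblem and estimates near-critical values. Section \ref{sec:alg} states the algorithm and proves the main theorem. Section \ref{sec:corank} treats limit points of low corank, and Section \ref{sec:lower} proves the lower bounds.

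\section{Proximal mapping and near-critical values}\label{sec:mapping}
For $x,y\in\Omega$ let $\psi(y;x):=g(y)+\phi(F(x)+F'(x)(y-x))$. Denote the solution of \eqref{eq:sub} by $V_\rho(x)$ and its optimal value by $f_\rho(x)$. The gradient mapping is $G_\rho(x):=\rho(x-V_\rho(x))$, and $r_\rho(x):=\norm{x-V_\rho(x)}$. The following facts are standard; compare \cite[Section 2]{TD}.

\begin{lemma}\label{le:basic}
Let $x,y\in\Omega$, $\rho>0$ and $V:=V_\rho(x)$. Then $r_\rho(x)$ is nonincreasing in $\rho$, and
\begin{align}
f_\rho(x)&\leq f(x)-\frac{\rho}{2}r_\rho(x)^2,\label{eq:descent}\\
f_\rho(x)&\leq f(y)+\frac{\rho+L}{2}\norm{y-x}^2.\label{eq:upper}
\end{align}
Moreover, there is $w\in\partial\phi(F(x)+F'(x)(V-x))$ such that
\begin{equation}\label{eq:opt}
G_\rho(x)-F'(x)^Tw\in\partial h(V),\qquad\norm{w}\leq L_\phi.
\end{equation}
\end{lemma}

\begin{proof}
Comparing $V_\rho(x)$ and $V_{\rho'}(x)$ in both subproblems gives $(\rho-\rho')(r_\rho(x)^2-r_{\rho'}(x)^2)\leq0$. The objective of \eqref{eq:sub} is $\rho$-strongly convex and equals $f(x)$ at $x$, which yields \eqref{eq:descent}. Assumptions \ref{as:phi} and \ref{as:F} imply $|f(y)-\psi(y;x)|\leq\frac L2\norm{y-x}^2$, which yields \eqref{eq:upper}. Finally, \eqref{eq:opt} is the optimality condition of \eqref{eq:sub}. The sum and chain rules apply because $\phi$ is finite.
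\end{proof}

We call a set or a function \emph{tame} if it is definable in one fixed o-minimal expansion of the real field. The reader may take this word to mean semialgebraic.

\begin{assumption}\label{as:tame}
The functions $g$, $\phi$ and the set $\Omega$ are tame.
\end{assumption}

No such condition is placed on $F$. We use three facts from \cite{vdD,vdDM}.
\begin{itemize}
\item[(T1)] A set defined from tame sets by a first-order formula is tame.
\item[(T2)] (Definable choice.) A set-valued mapping with tame graph has a tame selection on its domain.
\item[(T3)] (Uniform monotonicity.) Let $(a,t)\mapsto z(a,t)$ be a tame vector function on a set $\{(a,t)~|~t\in\Lambda_a\}$, where $\Lambda_a\subseteq\R$. There is an integer $N_0$ such that every $\Lambda_a$ is a union of at most $N_0$ points and open intervals, and on each of these intervals every coordinate of $z(a,\cdot)$ is $C^1$ and monotone.
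\end{itemize}

\begin{lemma}\label{le:sard}
Suppose that Assumption \ref{as:tame} holds, and let $\ell\geq1$ be an integer. There is $N_0$, depending only on $g,\phi,\Omega$ and $\ell$, with the following property. Let $P:\R^n\to\R^m$ be a polynomial mapping of degree at most $\ell$, let $c\in\R^n$, and let $\tau,\delta,\eta>0$. Let $Z$ be the set of $(x,u)\in\Omega\times\R^m$ such that $\norm{x-c}\leq\tau$, $\norm{u}\leq\delta$ and
\begin{equation}\label{eq:near}
\norm{\zeta+P'(x)^Tw}\leq\eta\quad\text{for some }\zeta\in\partial h(x),~w\in\partial\phi(P(x)+u).
\end{equation}
Then the set
\[
\Lambda:=\{g(x)+\phi(P(x)+u)~|~(x,u)\in Z\}
\]
is covered by $N_0$ intervals, each of length at most $2n\eta\tau+2mL_\phi\delta$.
\end{lemma}

\begin{proof}
Collect $c,\tau,\delta,\eta$ and the coefficients of $P$ in a parameter $a$. By (T1), the sets $Z$ and $\Lambda$ form tame families in $a$. By (T2), we can choose $(x(t),u(t))\in Z$ for $t\in\Lambda$, tamely in $(a,t)$, so that
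\[
g(x(t))+\phi\big(P(x(t))+u(t)\big)=t.
\]
Apply (T3) to this selection and let $I$ be one of the resulting open intervals. It remains to bound the length of $I$.

Fix $t\in I$ and take $\zeta,w$ as in \eqref{eq:near} at $(x(t),u(t))$. By the two subgradient inequalities, the differentiable function
\[
t'\mapsto t'-\zeta^Tx(t')-w^T\big(P(x(t'))+u(t')\big)
\]
attains its minimum over $I$ at $t'=t$. Its derivative vanishes there, so
\[
1=\big(\zeta+P'(x(t))^Tw\big)^T\dot x(t)+w^T\dot u(t)\leq\eta\norm{\dot x(t)}_1+L_\phi\norm{\dot u(t)}_1.
\]
On $I$, each coordinate of $x$ is monotone and varies by at most $2\tau$. Each coordinate of $u$ is monotone and varies by at most $2\delta$. Integration over $I$ completes the proof.
\end{proof}

\section{Algorithm framework and its global complexity}\label{sec:alg}
The algorithm is that of \cite{TD}, where the upper bound $L_1$ is twice the constant of the model error. The test in Step 1 holds whenever $\rho_k\geq L$.

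\vskip0.2cm
\noindent\rule{\textwidth}{1pt}\\
\textsc{Algorithm 1}\\[-0.2cm]
\rule{\textwidth}{0.5pt}\\
\textbf{Initialization:} Take $x^0\in\Omega$ and numbers $0<L_0\leq L_1$.\\
\textbf{Iteration $k=0,1,\dots$:}
\begin{itemize}
\item[]\textit{Step 1}: Select any $\rho_k\in[L_0,L_1]$ that passes the test $f(V_{\rho_k}(x^k))\leq f_{\rho_k}(x^k)$.
\item[]\textit{Step 2}: Put $x^{k+1}:=V_{\rho_k}(x^k)$.
\end{itemize}
\vskip-0.3cm
\noindent\rule{\textwidth}{1pt}
\vskip0.2cm

With iteration $k$ we associate a model value and an open interval:
\[
e_k:=f_{\rho_k}(x^k),\qquad I_k:=\Big(e_k,\;e_k+\frac{L_0}{2}r_k^2\Big).
\]

\begin{lemma}\label{le:intervals}
We have $e_k+\frac{L_0}{2}r_k^2\leq e_{k-1}$ for $k\geq1$. In particular, the intervals $I_k$ are pairwise disjoint and contain none of the numbers $e_j$. For all $i,j$,
\begin{equation}\label{eq:holder}
|e_i-e_j|\leq\frac{L_1+L}{2}\big(\norm{x^i-x^j}+r_i+r_j\big)^2.
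\end{equation}
If the sequence lies in a ball of radius $R$, then
\begin{equation}\label{eq:square}
\sum_{k\geq0}r_k^2\leq4R^2\Big(1+\frac{L_1+L}{L_0}\Big).
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{eq:descent} and Step 1, $e_k+\frac{L_0}{2}r_k^2\leq f(x^k)\leq e_{k-1}$. Next, \eqref{eq:upper} with $x=x^i$ and $y=x^{j+1}$ gives
\[
e_i\leq e_j+\frac{L_1+L}{2}\norm{x^{j+1}-x^i}^2.
\]
This implies \eqref{eq:holder}. For $i=0$ it gives $\frac{L_0}{2}\sum_{k=1}^jr_k^2\leq e_0-e_j\leq2(L_1+L)R^2$. Since $r_0\leq2R$, we obtain \eqref{eq:square}.
\end{proof}

Let $s\geq2$ be real and let $\ell$ be the integer with $\ell<s\leq\ell+1$. We say that $F$ is \emph{smooth of order $s$} with constant $M$ on a convex set $B$ if its $\ell$-th derivative exists and is H\"older continuous on $B$ with exponent $s-\ell$ and constant $M$. The Taylor polynomial $P$ of degree $\ell$ at a point $c\in B$ then satisfies
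\begin{equation}\label{eq:taylor}
\norm{F(x)-P(x)}\leq M\norm{x-c}^s,\quad\norm{F'(x)-P'(x)}\leq M\norm{x-c}^{s-1},\quad x\in B.
\end{equation}

\begin{assumption}\label{as:smooth}
The sequence $\{x^k\}$ lies in a closed ball $B$ of radius $R$, on which $F$ is smooth of order $s$ with constant $M$.
\end{assumption}

For $s=2$ this only asks that the sequence be bounded. In the rest of this section, $C$ denotes constants that depend only on $n,m,s,R,M,L_F,L_0,L_1$ and $g,\phi,\Omega$. In particular, they depend on $F$ only through $M$ and $L_F$.

The next lemma is a local form of \eqref{eq:old}. It accounts for all visits of the sequence to a small ball, however often the sequence leaves and returns.

\begin{lemma}\label{le:local}
Suppose that Assumptions \ref{as:phi}--\ref{as:smooth} hold. Let $0<\eps\leq1$, $\tau:=\eps^{1/(s-1)}$ and $c\in B$. Then
\[
\sum_{k:\ r_k\leq\eps,\ \norm{x^k-c}\leq\tau}r_k^2\leq C\eps\tau.
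\]
\end{lemma}

\begin{proof}
Note that $\eps\leq\tau$ and $\tau^s=\eps\tau$. Let $P$ be the Taylor polynomial in \eqref{eq:taylor}. For an index $k$ in the sum, put
\[
x:=x^{k+1},\qquad u:=F(x^k)+F'(x^k)(x-x^k)-P(x).
\]
Then $\norm{x-c}\leq2\tau$. By Assumption \ref{as:F} and \eqref{eq:taylor},
\[
\norm{u}\leq\frac{L_F}{2}\eps^2+M(2\tau)^s\leq\delta:=\Big(\frac{L_F}{2}+2^sM\Big)\eps\tau.
\]
By \eqref{eq:opt}, there is $w\in\partial\phi(P(x)+u)$ with $\zeta:=\rho_k(x^k-x)-F'(x^k)^Tw\in\partial h(x)$. These vectors satisfy
\[
\norm{\zeta+P'(x)^Tw}\leq L_1\eps+L_\phi\norm{P'(x)-F'(x^k)}\leq\eta:=\big(L_1+L+2^{s-1}ML_\phi\big)\eps.
\]
Thus $(x,u)$ belongs to the set $Z$ of Lemma \ref{le:sard} with parameters $P,c,2\tau,\delta,\eta$, none of which depends on $k$. Consequently,
\[
e_k-\frac{\rho_k}{2}r_k^2=\psi(x^{k+1};x^k)=g(x)+\phi(P(x)+u)\in\Lambda.
\]
It follows that $I_k\subseteq\Lambda+[0,L_1\eps^2]$. By Lemma \ref{le:sard}, this set has measure at most
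\[
N_0\big(4n\eta\tau+2mL_\phi\delta+L_1\eps^2\big)\leq C\eps\tau.
\]
The intervals $I_k$ are disjoint and have lengths $\frac{L_0}{2}r_k^2$, so the claim follows.
\end{proof}

We can now prove the main result. Define
\[
p(n,s):=\min\Big\{2,\;1+\frac{n-1}{s-1}\Big\}.
\]

\begin{theorem}\label{thm:main}
Let $\{x^k\}$ be generated by Algorithm 1 under Assumptions \ref{as:phi}--\ref{as:smooth}, and let $p:=p(n,s)$. Then, for all $\eps\in(0,1]$,
\begin{equation}\label{eq:main}
\sum_{k:\ r_k\leq\eps}r_k^2\leq C\eps^{2-p}\qquad\text{and}\qquad\cN(\eps)\leq C\eps^{-p}.
\end{equation}
Consequently,
\begin{equation}\label{eq:rates}
\min_{0\leq i\leq k}\norm{G_{\rho_i}(x^i)}=O(k^{-1/p})\qquad\text{and}\qquad\sum_{k\geq0}r_k^q<\infty\quad\text{for all }q>p.
\end{equation}
If $F\in C^\infty(\R^n)$, then $\cN(\eps)=O(\eps^{-q})$ and $\sum_kr_k^q<\infty$ for every $q>1$.
\end{theorem}

\begin{proof}
Let $\tau:=\eps^{1/(s-1)}\leq1$. The ball $B$ is covered by at most $(1+2R/\tau)^n\leq C\tau^{-n}$ balls of radius $\tau$ with centers in $B$. Summing Lemma \ref{le:local} over them, we get
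\[
\sum_{k:\ r_k\leq\eps}r_k^2\leq C\eps\tau^{1-n}=C\eps^{1-(n-1)/(s-1)}.
\]
Together with \eqref{eq:square}, this is the first estimate in \eqref{eq:main}. For $\eps=2^{-j}$ it implies
\begin{equation}\label{eq:dyadic}
\#\{k~|~2^{-j-1}<r_k\leq2^{-j}\}\leq C2^{jp},\qquad j\geq0.
\end{equation}
By \eqref{eq:square}, at most $C$ steps are longer than $1$. Summing \eqref{eq:dyadic} over all $j$ with $2^{-j}>\eps$ gives the second estimate.

If $r_0,\dots,r_k$ all exceed $\eps$, then $k+1\leq C\eps^{-p}$. Since $\norm{G_{\rho_i}(x^i)}\leq L_1r_i$, the first part of \eqref{eq:rates} follows. The second part follows from \eqref{eq:dyadic} and $\sum_j2^{j(p-q)}<\infty$. Finally, a $C^\infty$ mapping is smooth of every order on $B$, and $p(n,s)\to1$ as $s\to\infty$.
\end{proof}

\section{Convergence and complexity in the low corank case}\label{sec:corank}
The dimension entered the exponent only through a covering argument. We now show that only the degenerate directions at the limit points need to be covered.

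Put $r(x):=r_{L_1}(x)$. A point $x^*\in\Omega$ is said to have \emph{corank at most $d$} if there are a bounded neighborhood $U$ of $x^*$, a matrix $A\in\R^{d\times n}$ and a number $K\geq0$ such that
\begin{equation}\label{eq:corank}
\norm{x-y}\leq\norm{A(x-y)}+K\big(r(x)+r(y)\big),\qquad x,y\in U\cap\Omega.
\end{equation}
Every point has corank at most $n$, with $A=I$ and $K=0$.

This condition can be checked on subgradients. By \cite[Theorem 5.3]{DL}, each $x\in\Omega$ admits $\hat x\in\Omega$ and $v\in\partial f(\hat x)$ with $\norm{\hat x-x}+\norm{v}\leq Cr(x)$, where $C$ depends only on $L$ and $L_1$. Since $U$ is bounded, only small values of $r$ matter in \eqref{eq:corank}. It is therefore enough that, for $x,y$ near $x^*$,
\[
\norm{x-y}\leq C\big(\norm{A(x-y)}+\norm{v-v'}\big),\qquad v\in\partial f(x),~v'\in\partial f(y).
\]
By strong monotonicity, this holds if $f+\frac12\norm{A\,\cdot}^2$ is strongly convex on $\Omega$ near $x^*$. It also holds if $f$ is $C^2$ near an interior point $x^*$ and the rows of $A$ span the kernel of $\nabla^2f(x^*)$. The last case explains the name.

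Corank two requires a fact from plane geometry.

\begin{lemma}\label{le:plane}
Let $y_1,\dots,y_N\in\R^2$ satisfy $\norm{y_i-y_j}^2\geq|i-j|$ for all $i,j$. If $t\geq0$ is an integer with $4^t\leq N$, then these points have diameter at least $2^t\big(\frac{t+1}{128}-1\big)$.
\end{lemma}

\begin{proof}
Let $\varrho_i(\theta)\in[\frac12,\infty]$ be the distance from $y_i$, in direction $\theta$, to the boundary of its Voronoi cell. A \emph{$t$-window} is a set $S$ of $4^t$ consecutive indices. For such $S$, let $D_S$ be the union over $i\in S$ of the Voronoi cell of $y_i$ intersected with the disc of radius $2^t$ about $y_i$. Then
\[
\mathrm{area}(D_S)=\frac12\sum_{i\in S}\int_0^{2\pi}\min\{\varrho_i,2^t\}^2\,d\theta.
\]
Let $a_t$ be the minimum of $4^{-t}\mathrm{area}(D_S)$ over all $t$-windows. We have $a_0\geq\pi/4$.

Fix a $t$-window $S$ and an integer $0\leq u<t$, and put $\lambda:=2^u$. We sum the perimeters of $D_{S'}$ over all $u$-windows $S'\subseteq S$. The boundary of $D_{S'}$ consists of circular arcs of radius $\lambda$, and of parts of Voronoi edges between cells $i\in S'$ and $j\notin S'$.

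An arc element of cell $i$ has length $\lambda\,d\theta$. It occurs only where $\varrho_i\geq\lambda$, and it is counted for at most $\lambda^2$ windows. An edge element occurs only where $\varrho_i\leq\lambda$. It has length $\varrho_i^2\,d\theta/b$, where $b:=\frac12\norm{y_i-y_j}\leq\varrho_i$, and it is counted for at most $|i-j|\leq4b^2$ windows. Hence the sum of the perimeters is at most
\[
4\sum_{i\in S}\int_0^{2\pi}\min\{\varrho_i,\lambda\}^3\,d\theta.
\]
There are at least $4^t/2$ windows $S'$. By the isoperimetric inequality, each has perimeter at least $2\lambda\sqrt{\pi a_u}$. We divide by $\lambda$ and sum over $u<t$, using
\[
\sum_{u<t}2^{-u}\min\{\varrho,2^u\}^3\leq4\min\{\varrho,2^t\}^2.
\]
This gives $4^t\sum_{u<t}\sqrt{\pi a_u}\leq32\,\mathrm{area}(D_S)$, and so $a_t\geq\frac1{32}\sum_{u<t}\sqrt{\pi a_u}$. By induction, $a_t\geq\pi(t+1)^2/128^2$. The lemma follows because $D_S$ lies in a disc whose radius is $2^t$ plus the diameter of the points.
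\end{proof}

Parts a) and b) of the next theorem use neither tameness nor additional smoothness.

\begin{theorem}\label{thm:corank}
Let $\{x^k\}$ be generated by Algorithm 1 under Assumptions \ref{as:phi} and \ref{as:F}.
\begin{itemize}
\item[a)] If some limit point has corank at most $1$, then $\sum_kr_k<\infty$ and the whole sequence converges to a critical point.
\item[b)] If the sequence is bounded and all its limit points have corank at most $2$, then $\cN(\eps)=O\big(\eps^{-2}/\log^2(1/\eps)\big)$ as $\eps\to0$.
\item[c)] If Assumptions \ref{as:tame} and \ref{as:smooth} hold and all limit points have corank at most $d$, where $d\geq1$, then $\cN(\eps)=O(\eps^{-p(d,s)})$.
\end{itemize}
For a sequence in a ball of radius $R$, the bound on $\sum_kr_k$ when $n=1$, and the constant in b) when $n=2$, depend only on $R,L,L_0,L_1$.
\end{theorem}

\begin{proof}
In all cases there is a limit point. Hence $f(x^k)$ is bounded below and $\sum_kr_k^2<\infty$.

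Let $U,A,K$ satisfy \eqref{eq:corank}. Put $z_k:=Ax^k$ and $H:=\frac12(L_1+L)(1+K)^2$. Lemma \ref{le:basic} gives $r(x^k)\leq r_k$, so \eqref{eq:holder} implies
\begin{equation}\label{eq:reduced}
|e_i-e_j|\leq H\big(\norm{z_i-z_j}+r_i+r_j\big)^2\qquad\text{if }x^i,x^j\in U.
\end{equation}
For $\eps\in\{1,\frac12,\frac14,\dots\}$, let $S_\eps$ be the set of $k$ with $x^k\in U$ and $\eps/2<r_k\leq\eps$. By Lemma \ref{le:intervals}, the intervals $I_k$ with $k\in S_\eps$ are longer than $L_0\eps^2/8$, and the corresponding values $e_k$ are more than $L_0\eps^2/8$ apart.

\vskip0.1cm
a) Here $U$ is a neighborhood of a limit point $x^*$, and $AU\subseteq[-T,T]$ for some $T$. Let $S$ be any nonempty finite subset of $\bigcup_\eps S_\eps$. Define the $1$-Lipschitz function
\[
\omega(t):=\min_{k\in S}\big(|t-z_k|+r_k\big),\qquad t\in\R,
\]
and let $\theta(t):=e_k$ for an index $k$ attaining this minimum. By \eqref{eq:reduced},
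\begin{align}
|\theta(t)-\theta(t')|&\leq H\big(|t-t'|+\omega(t)+\omega(t')\big)^2,\label{eq:th1}\\
|\theta(t)-e_k|&\leq H\big(|t-z_k|+\omega(t)+r_k\big)^2,\qquad k\in S.\label{eq:th2}
\end{align}
Choose $\kappa\in(0,1)$ with $9H\kappa^2<L_0/8$, and fix $\eps$. Call a point $t$ of the grid $\kappa\eps\mathbf{Z}$ \emph{low} if $\omega(t)<\kappa\eps$, and \emph{high} otherwise. There are finitely many low points.

For $k\in S\cap S_\eps$, let $a_k$ be the first grid point in $[z_k,\infty)$ and let $b_k$ be the first high one. We have $\omega(a_k)\leq2\eps$, so \eqref{eq:th2} gives
\begin{equation}\label{eq:th3}
|\theta(a_k)-e_k|\leq16H\eps^2.
\end{equation}
Also $\kappa\eps\leq\omega(b_k)\leq2\eps$, since either $b_k=a_k$ or the grid point before $b_k$ is low.

We claim that at most $C_0:=3(1+256H/L_0)$ indices $k\in S\cap S_\eps$ share the same point $b_k=b$. Let $W$ be the maximal run of consecutive low points immediately to the left of $b$. Either $a_k=b$ or $a_k\in W$. By \eqref{eq:th1}, the values of $\theta$ at consecutive points of $W$ differ by at most $9H\kappa^2\eps^2$, which is less than the length of $I_k$. None of these values lies in $I_k$, so all of them lie on the same side of $I_k$. By \eqref{eq:th3}, $e_k$ is therefore within $16H\eps^2$ of one of the numbers $\theta(b)$, $\min_W\theta$, $\max_W\theta$. The separation of the values $e_k$ proves the claim.

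The open intervals of length $\kappa\eps$ centered at distinct points $b_k$ are disjoint, and $\kappa\eps/2\leq\omega\leq3\eps$ on them. Hence
\[
\sum_{k\in S\cap S_\eps}r_k\leq\frac{C_0}{\kappa}\,\mathrm{meas}\{t~|~\kappa\eps/2\leq\omega(t)\leq3\eps\}.
\]
The sets on the right lie in $[-T-3,T+3]$, and each $t$ belongs to at most $1+\log_2(6/\kappa)$ of them. Summing over $\eps$, we obtain a bound on $\sum_{k\in S}r_k$ that is independent of $S$. The steps longer than $1$ have total length at most $\sum_kr_k^2$. Thus
\[
\sum_{k:\ x^k\in U}r_k<\infty.
\]
Let $U$ contain the ball of radius $2\beta$ about $x^*$. Choose $k$ such that $\norm{x^k-x^*}<\beta$ and the tail of the last series from $k$ on is less than $\beta$. By induction, all later iterates stay in that ball. Hence $\sum_kr_k<\infty$ and $x^k\to x^*$. Passing to the limit in \eqref{eq:opt}, along a subsequence on which $w$ converges, shows that $x^*$ is critical.

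\vskip0.1cm
b) The set of limit points is compact. So finitely many neighborhoods $U$ contain all but finitely many iterates, and it suffices to treat one of them. List $S_\eps$ in increasing order and keep every $\lceil80H/L_0\rceil$-th index. Call the kept indices $k_1,\dots,k_N$. For $i\neq j$, \eqref{eq:reduced} gives
\[
10H|i-j|\eps^2\leq|e_{k_i}-e_{k_j}|\leq2H\norm{z_{k_i}-z_{k_j}}^2+8H\eps^2.
\]
Thus the points $y_i:=z_{k_i}/\eps$ satisfy the hypothesis of Lemma \ref{le:plane}. Their diameter is $O(1/\eps)$, so $\sqrt N\log N=O(1/\eps)$. It follows that $\#S_\eps=O(\eps^{-2}/\log^2(2/\eps))$. Summation over the dyadic scales proves b).

For $n=1$ in a) and $n=2$ in b), we may take $A=I$, $K=0$, and the whole ball as $U$. With \eqref{eq:square}, this gives the last statement of the theorem.

\vskip0.1cm
c) Again it suffices to treat one neighborhood $U$. Let $0<\eps\leq1$ and $\tau:=\eps^{1/(s-1)}$. Split $AU\subseteq\R^d$ into $O(\tau^{-d})$ sets of diameter at most $\tau$. By \eqref{eq:corank}, the iterates $x^k\in U$ with $r_k\leq\eps$ and $z_k$ in one such set have diameter at most $(1+2K)\tau$. They are covered by $O(1)$ balls of radius $\tau$ with centers in $B$. Lemma \ref{le:local} now gives
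\[
\sum_{k:\ x^k\in U,\ r_k\leq\eps}r_k^2=O(\eps\tau^{1-d}),
\]
and we conclude as in Theorem \ref{thm:main}.
\end{proof}

\section{Lower bounds for the unconstrained case}\label{sec:lower}
The preceding estimates are already sharp for $m=1$, $g=0$, $\phi(u)=u$ and $\Omega=\R^n$. If $\nabla F$ is $1$-Lipschitz, the choice $\rho_k=1$ is admissible, and Algorithm 1 becomes the gradient method
\begin{equation}\label{eq:gd}
x^{k+1}=x^k-\nabla F(x^k).
\end{equation}

We use Whitney's extension theorem in the following form \cite[Chapter VI, Theorem 4]{Stein}. Let $E\subseteq\R^n$ be closed, and let $T_y$, $y\in E$, be polynomials of degree at most $\ell$, where $\ell<s\leq\ell+1$. Suppose that
\begin{equation}\label{eq:whitney}
|\partial^\alpha T_x(x)|\leq C_1,\qquad|\partial^\alpha(T_x-T_y)(x)|\leq C_1\norm{x-y}^{s-|\alpha|}
\end{equation}
for all $x,y\in E$ and $|\alpha|\leq\ell$. Then some function on $\R^n$ has Taylor polynomial $T_y$ at every $y\in E$ and is smooth of order $s$. Its smoothness constant and its derivatives of orders $0,\dots,\ell$ are bounded by $C(n,s)C_1$.

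\begin{theorem}\label{thm:lower}
Let $n\geq1$ and $s\geq2$. There is $c=c(n,s)>0$ such that, for every sufficiently small $\eps>0$, there are a function $F:\R^n\to\R$ and a point $x^0$ with the following properties.
\begin{itemize}
\item[a)] $F$ has compact support and is smooth of order $s$ with constant $1$, and $\nabla F$ is $\frac12$-Lipschitz.
\item[b)] The sequence \eqref{eq:gd} stays in the unit ball.
\item[c)] If $s\neq n$, then $r_k>\eps$ for all $k\leq c\,\eps^{-p(n,s)}$. If $s=n$, then $r_k>\eps$ for all $k\leq c\,\eps^{-2}/\log^n(1/\eps)$.
\end{itemize}
\end{theorem}

\begin{proof}
We build a long curve whose parts are far apart whenever the arc between them is long. We then let the gradient method follow it. In this proof all constants depend only on $n$ and $s$, and $J$ is a large integer.

\vskip0.1cm
\textit{Step 1: The Peano ordering.} A \emph{$j$-block} of the grid $\{0,\dots,3^J-1\}^n$ is a subset of the form $3^jb+\{0,\dots,3^j-1\}^n$ with $b\in\mathbf{Z}^n$. The grid has a classical ordering, from the origin to the opposite corner, in which consecutive points are neighbors and every block is visited in one stretch. We recall its construction.

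For $J=1$, use induction on $n$ and traverse the three layers $b_n=0,1,2$ forward, backward and forward. In this ordering, a move from $b$ in coordinate $i$ is upward exactly when $\sigma_i(b):=\sum_{l\neq i}b_l$ is even. For $J>1$, visit the $(J-1)$-blocks in this order. Traverse block $b$ by the ordering for $J-1$, reflected in each coordinate $i$ for which $\sigma_i(b)$ is odd. A move in coordinate $i$ preserves $\sigma_i$ and changes the parity of every other $\sigma_l$. Hence each block ends next to the start of the following one.

\vskip0.1cm
\textit{Step 2: A stretched polygon.} Put $\beta:=n/s$, and let $\nu(l)$ be the exponent of $3$ in the integer $l$. Apply the map
\[
X(i):=\sum_{l=1}^i3^{\beta\nu(l)}
\]
to each coordinate of the grid. Join the images in the above order, and parametrize the resulting polygon $\Pi:[0,T]\to\R^n$ by arc length. Its edges are parallel to the axes and have length at least $1$, so $T\geq3^{nJ}-1$. It lies in $[0,W_J]^n$, where
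\begin{equation}\label{eq:width}
W_J:=\sum_{j=0}^{J-1}3^{J-j}3^{\beta j}\asymp
\begin{cases}3^J&\text{if }s>n,\\J3^J&\text{if }s=n,\\3^{\beta J}&\text{if }s<n.\end{cases}
\end{equation}

Let $A_j$ be the largest length of the part of $\Pi$ that belongs to a $j$-block. Then $A_0=0$ and $A_j\leq3^n(A_{j-1}+3^{\beta(j-1)})$. Since $\beta<n$, we get $A_j\leq C3^{nj}$. Two distinct vertices whose smallest common block is a $j$-block are at distance at least $3^{\beta(j-1)}$. As $n=\beta s$, the arc between two vertices at distance $\Delta$ has length at most $C\Delta^s$.

We claim that, for all $t,t'\in[0,T]$,
\begin{equation}\label{eq:chord}
|t-t'|\leq C(\Delta+\Delta^s),\qquad\Delta:=\norm{\Pi(t)-\Pi(t')}.
\end{equation}
If each of the two points is within $\Delta$ of an end of its own edge, then $|t-t'|\leq2\Delta+C(3\Delta)^s$. Otherwise one of them, say $\Pi(t)$, lies on an edge in direction $i$ at distance more than $\Delta$ from both ends. The $i$-th coordinate of $\Pi(t')$ then lies strictly between the same two consecutive values of $X$. So the two edges are translates of each other by a vector of norm at most $\Delta$. If they coincide, then $|t-t'|=\Delta$. If not, the two arcs joining corresponding ends cover both edges and the arc between them, and $|t-t'|\leq2C\Delta^s$. This proves \eqref{eq:chord}.

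\vskip0.1cm
\textit{Step 3: Smoothing.} By \eqref{eq:chord}, there is $c_0\in(0,1]$ such that $\Delta\geq c_0$ whenever $|t-t'|\geq\frac12$. Let $\gamma:[\frac14,T-\frac14]\to\R^n$ be the convolution of $\Pi$ with a fixed smooth probability density supported in $[-c_0/4,c_0/4]$. Then $\norm{\gamma-\Pi}\leq c_0/4$ and $\norm{\gamma'}\leq1$, and each higher derivative of $\gamma$ is bounded independently of $J$.

A parameter interval of length at most $1$ meets the interiors of at most two edges, whose directions are equal or orthogonal. Therefore
\begin{equation}\label{eq:short}
\norm{\gamma(t)-\gamma(t')}\geq|t-t'|/\sqrt2\qquad\text{if }|t-t'|\leq\tfrac12.
\end{equation}
If $|t-t'|\geq\frac12$, then $\norm{\gamma(t)-\gamma(t')}\geq\Delta/2$. Hence \eqref{eq:chord} also holds for $\gamma$, with a larger constant.

\vskip0.1cm
\textit{Step 4: A function near the curve.} Put $E:=\gamma([1,T-1])$ and let $b\in(0,1]$ be a small constant. Suppose that $\norm{x-\gamma(t_0)}<b$ for some $t_0\in[1,T-1]$. By \eqref{eq:chord} for $\gamma$, all minimizers of $t\mapsto\frac12\norm{x-\gamma(t)}^2$ satisfy $|t-t_0|\leq Cb\leq\frac18$. On this range the second derivative is
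\[
\norm{\gamma'(t)}^2-(x-\gamma(t))^T\gamma''(t)\geq\tfrac12-Cb\geq\tfrac14.
\]
So the minimizer $\pi(x)$ is unique. By the implicit function theorem, $\pi$ is smooth on the $b$-neighborhood of $E$, and its derivatives of orders $1,\dots,\ell+1$ are bounded by $C$.

For a parameter $\eta\in(0,\frac12]$, define
\[
v(t):=\frac{\gamma(t)-\gamma(t+\eta)}{\eta},\qquad a(t):=\int_1^tv(t')^T\gamma'(t')\,dt',
\]
\[
\Phi(x):=a(\pi(x))+v(\pi(x))^T\big(x-\gamma(\pi(x))\big).
\]
Differentiation gives $\nabla\Phi(\gamma(t))=v(t)$ for $t\in[1,T-1]$. Since $v(t)=-\int_0^1\gamma'(t+\theta\eta)\,d\theta$, the derivatives of $\Phi$ of orders $1,\dots,\ell+1$ are bounded by $C$, uniformly in $\eta$. As $|a'|\leq1$, \eqref{eq:chord} for $\gamma$ gives
\begin{equation}\label{eq:values}
|\Phi(x)-\Phi(y)|\leq C\big(\norm{x-y}+\norm{x-y}^s\big),\qquad x,y\in E.
\end{equation}

The Taylor polynomials of $\Phi$ satisfy the second condition in \eqref{eq:whitney} on $E$. For $\norm{x-y}<b$, this follows from Taylor's formula and $s\leq\ell+1$. For $\norm{x-y}\geq b$, the term $\Phi(x)-\Phi(y)$, which occurs only for $\alpha=0$, is controlled by \eqref{eq:values}. All other terms are at most $C(1+\norm{x-y})^{\ell-|\alpha|}\leq C\norm{x-y}^{s-|\alpha|}$.

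\vskip0.1cm
\textit{Step 5: Scaling and extension.} Put $\lambda:=1/(4\sqrt n\,W_J)$, so that $\lambda E$ lies in the ball of radius $\frac14$ about the origin. Consider the Taylor polynomials of $\lambda^s\Phi(\cdot/\lambda)$ on $\lambda E$. The second condition in \eqref{eq:whitney} is invariant under this scaling. The first follows from the derivative bounds, from \eqref{eq:values} and from $\Phi(\gamma(1))=0$.

Take the Whitney extension. Multiply it by a fixed smooth cutoff that equals $1$ near the ball of radius $\frac14$ and is supported in the ball of radius $\frac12$. Then multiply by a small constant $\mu\in(0,\frac12]$, independent of $J$ and $\eta$. The resulting function $F$ satisfies a) and $\norm{\nabla F}\leq\frac12$. Moreover,
\[
\nabla F(\lambda\gamma(t))=\mu\lambda^{s-1}v(t),\qquad t\in[1,T-1].
\]
Now choose $\eta:=\mu\lambda^{s-2}\leq\frac12$. The last identity becomes
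\[
\lambda\gamma(t)-\nabla F(\lambda\gamma(t))=\lambda\gamma(t+\eta).
\]
Start from $x^0:=\lambda\gamma(1)$. For all $k\leq(T-2)/\eta$ we have $x^k=\lambda\gamma(1+k\eta)$ and, by \eqref{eq:short},
\[
r_k\geq\lambda\eta/\sqrt2>\eps_J:=\tfrac12\mu\lambda^{s-1}.
\]
An iterate that leaves the ball of radius $\frac12$ lands in the unit ball and never moves again. This proves b).

Finally, $(T-2)/\eta\geq c\,3^{nJ}\lambda^{2-s}$. By \eqref{eq:width},
\[
3^{nJ}\lambda^{2-s}\asymp
\begin{cases}
\lambda^{2-s-n}\asymp\eps_J^{-1-(n-1)/(s-1)}&\text{if }s>n,\\
\lambda^{2-2s}J^{-n}\asymp\eps_J^{-2}/\log^n(1/\eps_J)&\text{if }s=n,\\
\lambda^{2-2s}\asymp\eps_J^{-2}&\text{if }s<n.
\end{cases}
\]
The numbers $\eps_J$ decrease to $0$ and the ratios $\eps_J/\eps_{J+1}$ are bounded. Taking the largest $J$ with $\eps_J\geq\eps$ proves c).
\end{proof}

Theorem \ref{thm:lower} bounds from below the first index with $r_k\leq\eps$, and hence also $\cN(\eps)$. Together with Theorems \ref{thm:main} and \ref{thm:corank}, it gives every row of the table in Section \ref{sec:intro} for both quantities.

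The construction also shows that the constant in Theorem \ref{thm:main} must depend on the structure of the convex data. Let $n\geq3$, and let $F_\eps$ be the function of Theorem \ref{thm:lower} for $s=2$. Take $\Omega=\R^n$, $\phi(u)=u$, the convex function $g(x)=\frac12\norm{x}^2-2F_\eps(x)$, and the inner mapping $F(x)=-\frac12\norm{x}^2$. For $\rho=1$, the solution $y$ of \eqref{eq:sub} is characterized by $y-\nabla F_\eps(y)=x$. Algorithm 1 can thus run through the sequence of Theorem \ref{thm:lower} backward. It takes at least $c\,\eps^{-2}$ steps longer than $\eps$ in the unit ball, although $F$ is a fixed quadratic.

\begin{thebibliography}{99}
\small

\bibitem{AMA} P.-A. Absil, R. Mahony and B. Andrews. Convergence of the iterates of descent methods for analytic cost functions. \emph{SIAM J. Optim.}, 16:531--547, 2005.

\bibitem{BGMST} E.G. Birgin, J.L. Gardenghi, J.M. Mart\'inez, S.A. Santos and Ph.L. Toint. Worst-case evaluation complexity for unconstrained nonlinear optimization using high-order regularized models. \emph{Math. Program.}, 163:359--368, 2017.

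\bibitem{BP} J. Bolte and E. Pauwels. Majorization-minimization procedures and convergence of SQP methods for semi-algebraic and tame programs. \emph{Math. Oper. Res.}, 41:442--465, 2016.

\bibitem{BM} S. Bubeck and D. Mikulincer. How to trap a gradient flow. arXiv:2001.02968, 2020.

\bibitem{CDHS} Y. Carmon, J.C. Duchi, O. Hinder and A. Sidford. Lower bounds for finding stationary points I. \emph{Math. Program.}, 184:71--120, 2020.

\bibitem{CGT10} C. Cartis, N.I.M. Gould and Ph.L. Toint. On the complexity of steepest descent, Newton's and regularized Newton's methods for nonconvex unconstrained optimization problems. \emph{SIAM J. Optim.}, 20:2833--2852, 2010.

\bibitem{CGT11} C. Cartis, N.I.M. Gould and Ph.L. Toint. On the evaluation complexity of composite function minimization with applications to nonconvex nonlinear programming. \emph{SIAM J. Optim.}, 21:1721--1739, 2011.

\bibitem{DK} D. D'Acunto and K. Kurdyka. Bounding the length of gradient trajectories. \emph{Ann. Polon. Math.}, 127, 2021.

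\bibitem{vdD} L. van den Dries. \emph{Tame Topology and O-minimal Structures}. Cambridge University Press, 1998.

\bibitem{vdDM} L. van den Dries and C. Miller. Geometric categories and o-minimal structures. \emph{Duke Math. J.}, 84:497--540, 1996.

\bibitem{DL} D. Drusvyatskiy and A.S. Lewis. Error bounds, quadratic growth, and linear convergence of proximal methods. \emph{Math. Oper. Res.}, 43:919--948, 2018.

\bibitem{DP} D. Drusvyatskiy and C. Paquette. Efficiency of minimizing compositions of convex functions and smooth maps. \emph{Math. Program.}, 178:503--558, 2019.

\bibitem{GST} S. Gratton, C.-K. Sim and Ph.L. Toint. Refining asymptotic complexity bounds for nonconvex optimization methods, including why steepest descent is $o(\epsilon^{-2})$ rather than $O(\epsilon^{-2})$. arXiv preprint, 2024.

\bibitem{HR} J.K. Hale and G. Raugel. Convergence in gradient-like systems with applications to PDE. \emph{Z. Angew. Math. Phys.}, 43:63--124, 1992.

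\bibitem{HZ} A. Hollender and M. Zampetakis. The computational complexity of finding stationary points in non-convex optimization. arXiv:2310.09157, 2023.

\bibitem{Kurdyka} K. Kurdyka. On gradients of functions definable in o-minimal structures. \emph{Ann. Inst. Fourier}, 48:769--783, 1998.

\bibitem{LW} A.S. Lewis and S.J. Wright. A proximal method for composite minimization. \emph{Math. Program.}, 158:501--546, 2016.

\bibitem{Nesterov} Yu. Nesterov. Modified Gauss--Newton scheme with worst case guarantees for global performance. \emph{Optim. Methods Softw.}, 22:469--483, 2007.

\bibitem{Pauwels} E. Pauwels. The value function approach to convergence analysis in composite optimization. \emph{Oper. Res. Lett.}, 44:790--795, 2016.

\bibitem{Stein} E.M. Stein. \emph{Singular Integrals and Differentiability Properties of Functions}. Princeton University Press, 1970.

\bibitem{TD} Q. Tran Dinh and M. Diehl. Proximal methods for minimizing the sum of a convex function and a composite function. arXiv preprint, May 2011.

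\bibitem{Vavasis} S.A. Vavasis. Black-box complexity of local minimization. \emph{SIAM J. Optim.}, 3:60--80, 1993.

\bibitem{Whitney} H. Whitney. A function not constant on a connected set of critical points. \emph{Duke Math. J.}, 1:514--517, 1935.

\bibitem{Yomdin} Y. Yomdin. The geometry of critical and near-critical values of differentiable mappings. \emph{Math. Ann.}, 264:495--515, 1983.

\bibitem{Fixed} Finding stationary points in fixed dimension: the optimality of gradient descent and the power of randomization. arXiv:2612.42959.

\bibitem{Barrier} The $\Omega(\varepsilon^{-2})$ complexity barrier for nonconvex constrained optimization despite higher-order smoothness. arXiv:2612.32206.

\end{thebibliography}

\end{document}
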